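# Splitting Joint Posterior Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the value of private Bayesian persuasion survives when the number of signals is bounded. There are $d\ge2$ states, $n\ge2$ receivers who act on their first-order beliefs, and a sender whose bounded, nonnegative utility may depend on the state. For two receivers and a binary state we prove an approximate Splitting Lemma: every feasible joint distribution of posteriors is within total variation $1/k$ of a public mixture of e-mail games with at most $k+1$ signals per receiver. In general, the share of the optimal value that $k$ signals per receiver guarantee converges, at rate $1/k$, to exactly $\frac{n}{(n-1)d}$. Guaranteeing any larger share takes a number of signals proportional to the number of actions. With three receivers and a binary state, countably many signals can lose more than a fifth of the value, even if the sender's utility is state-independent.

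## 1 Introduction

How rich a language does it take to steer people's beliefs? When there is one listener, a very small language suffices. By the Splitting Lemma (Aumann and Maschler, 1995), any distribution of posteriors that averages to the prior can be induced. Consequently a sender needs no more signals than there are states, however many actions the receiver has (Kamenica and Gentzkow, 2011).

Arieli, Babichenko, Sandomirskiy and Tamuz (2021) showed that this simplicity disappears with a second receiver. Already for a binary state, the set of feasible joint posterior distributions has extreme points with infinite support, which they construct from Rubinstein's e-mail game. Later work found non-atomic extreme points, and quadratic objectives whose optima have arbitrarily large support. These results concern exact optima. They do not tell us whether a sender has much to gain from complicated signals.

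We answer this question for any number of receivers and any finite number of states. Throughout, each receiver's action depends only on her belief about the state. The sender's utility is bounded and nonnegative, and need not be continuous.

For two receivers and a binary state, the gain is small. Every feasible distribution, apart from a $1/k$ fraction of its mass, is reproduced by publicly drawing an e-mail game of length $2k$ and then playing it (Theorem 1). So the e-mail game, which supplied the counterexample, is also the building block of all feasible distributions. It follows that every such persuasion problem is solved by a finite-dimensional concavification, up to relative error $1/k$. The same holds with more states if both receivers act on posterior means.

In general the gain is substantial, and our main result computes its worst case. With $n$ receivers and $d$ states, the share of the optimal value guaranteed by $k$ signals per receiver tends to
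$$\frac{n}{(n-1)\,d}$$
as $k$ grows (Theorem 2). Here the worst case is over senders whose utility may depend on the state. The share is $3/4$ for three receivers and two states, and $2/3$ for two receivers and three states. If each receiver acts on $r-1$ moments of her belief, the guarantee holds with $r$ in place of $d$.

This share is a sharp threshold. Any smaller share can be secured with a number of signals that does not depend on the number of actions. To secure a larger one, the sender may need a constant fraction of all the action recommendations (Theorem 3). With a continuum of actions, even countably many signals may not pass the threshold. A loss of nearly the same size occurs in the original model of Arieli et al. (2021), where the state is binary and the sender's utility is state-independent. There, for three receivers, discrete signals guarantee a share between $3/4$ and $18/23$ (Theorem 4).

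The proofs unfold an information structure into a tree, whose branches record the alternatives that each agent considers possible. With two agents and two states the tree is a line, and a long segment of a line has a negligible boundary. Otherwise the tree branches, and every finite piece has a boundary proportional to its size. The threshold measures the cost of that boundary when it is shared optimally among the receivers.

Two questions remain open. We do not know the exact share for state-independent senders with three or more receivers. We also do not know which economically natural classes of discontinuous utilities escape the worst case.

### Related literature

**Feasible distributions and their extreme points.** For a binary state, feasibility was characterized by Dawid, DeGroot and Mortera (1995) for two agents and by Arieli et al. (2021) for any number. Cichomski and Osękowski (2023a), following Zhu (2022), showed that finitely supported extreme points for two agents lie on paths. Together with discretization, this reduces continuous objectives to paths of unbounded length. Theorem 1 bounds the length uniformly and approximates in total variation. Non-atomic extreme points are due to Cichomski and Osękowski (2023b), and the quadratic examples to Kravchenko (2024).

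**The number of signals.** The closest earlier result is by Arieli, Babichenko and Sandomirskiy (2024). They show that on the order of $nd$ signals suffice if the sender's utility vanishes outside one state. Applied to the most valuable state, this guarantees a share $1/d$. We also use their observation that feasibility places no restriction on the correlation of signals within a state. The splitting of posteriors into two-state beliefs that induce the same action appears in Kolotilin, Corrao and Wolitzky (2023). Limited signals for a single receiver are studied by Dughmi, Kempe and Qiang (2016), Aybas and Turkel (2019), and Gradwohl, Hahn, Hoefer and Smorodinsky (2020). In that setting the constraint binds only when there are fewer signals than states.

**Lines and trees.** The contrast between the two is that between amenable and non-amenable groups. Related ideas have been used to study equilibrium existence in Bayesian games (Hellman and Levy, 2017; Simon and Tomkowicz, 2018). Our averaging over finite pieces is in the spirit of Baker (1994) and of the mass-transport principle (Aldous and Lyons, 2007). Our finite examples use random graph coverings (Amit and Linial, 2002).

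The model is described in §2. In §3 we state the main results, and in §4 we turn to finite action sets and state-independent senders. Proofs of the theorems are in the Appendix.

## 2 Model

**Information structures and persuasion.** The state $\omega$ belongs to a finite set $\Omega$ of size $d\ge 2$ and has prior $p$. The receivers are $N=\{1,\dots,n\}$, with $n\ge2$. An *information structure* consists of measurable signal spaces $S_i$ and a distribution $\mathbb P$ on $\Omega\times\prod_iS_i$ whose marginal on $\Omega$ is $p$.

Receiver $i$ observes $s_i$, forms the posterior $x_i=\mathbb P(\omega=\cdot\mid s_i)$, and takes the action $a_i=\alpha_i(x_i)$. Here $\alpha_i$ is a Borel map from $\Delta(\Omega)$ to a standard Borel space $A_i$. Our positive results allow any such map. In our counterexamples, $\alpha_i$ is a best reply in a decision problem.

The *outcome* is $(\omega,a_1,\dots,a_n)$. The sender's utility $v$ is a bounded, nonnegative Borel function of the outcome. We consider the supremum of $\mathbb E(v)$ over three classes of information structures:

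- $V$, over all structures;
- $V_{\rm disc}$, over those with countable signal spaces;
- $V_k$, over those with $|S_i|\le k$ for all $i$.

Any public randomization counts toward the number of signals.

**The order of a receiver.** The following notion measures how many states a signal needs to pool.

**Definition 1.** Receiver $i$ has *order* $r\ge2$ if every belief $x$ is a convex combination of beliefs $x'$ that are supported on at most $r$ states and satisfy $\alpha_i(x')=\alpha_i(x)$.

Every receiver has order $d$. A receiver has order $r$ if her action depends only on $r-1$ expectations, or is characterized by $r-1$ first-order conditions. Indeed, a section of the simplex by $r-1$ linear equations has vertices with at most $r$ nonzero coordinates. In particular, a receiver who acts on the posterior mean has order 2.

**The single receiver case.** We will use the fact that the mean of an integrable random vector taking values in a set $X\subseteq\mathbb R^D$ lies in the convex hull of $X$ (Rubin and Wesler, 1958). For one receiver, this reduces any policy to finitely many posteriors. Optimizing their weights is a linear program with $d$ constraints, so $V_d=V$.

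## 3 Splitting joint beliefs

**Two agents and e-mail games.** An *e-mail game* of length $2k$ is given by states $\omega_1,\dots,\omega_{2k}$, possibly with repetitions, and positive probabilities $w_1,\dots,w_{2k}$. An index $j$ is drawn with probability $w_j$, and the state is $\omega_j$. Agent 1 observes $\lceil j/2\rceil$ and agent 2 observes $\lfloor j/2\rfloor$, as in Rubinstein (1989). Each agent has at most $k+1$ signals.

In a *public mixture*, a game is drawn at random, announced to both agents, and played. The prior of the mixture is the average of the priors of the games.

**Theorem 1.** *Let there be two receivers, both of order 2, and let $P$ be the outcome distribution of an information structure with prior $p$. For every $k\ge1$ there is a public mixture of e-mail games of length $2k$, with prior $p$, whose outcome distribution $Q$ satisfies*
$$Q\ \ge\ \Big(1-\frac1k\Big)P .$$

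In particular, $P$ and $Q$ differ by at most $1/k$ on every event. The bound does not involve $d$. Appendix A shows that it also holds for an arbitrary prior on $[0,1]$ when actions depend on posterior means.

A joint distribution of posteriors is *$p$-feasible* if some information structure with prior $p$ induces it.

**Corollary 1.** *For a binary state, a distribution on $[0,1]^2$ is $p$-feasible if and only if it is a total variation limit of posterior distributions of public mixtures of e-mail games with prior $p$.*

*Proof.* For necessity, apply Theorem 1 with $\alpha_i(x)=x$. For sufficiency, such mixtures are $p$-feasible, and the set of $p$-feasible distributions is weak\* closed (Arieli et al., 2021). ∎

Let $u_k(q)$ be the supremum of $\mathbb E(v)$ over e-mail games of length $2k$ with prior $q$, or zero if there are none. This is a finite-dimensional optimization problem. Write $\operatorname{cav}$ for the concave envelope.

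**Corollary 2.** *For two receivers of order 2,*
$$\Big(1-\frac1k\Big)V\ \le\ \operatorname{cav}[u_k](p)\ \le\ V .$$

*Proof.* The first inequality follows from Theorem 1 and Jensen's inequality. For the second, $V$ is concave as a function of the prior, because the sender can mix publicly, and it is at least $u_k$. ∎

**Any number of agents.** For orders $\mathbf r=(r_1,\dots,r_n)$, let $\bar r=\max_ir_i$ and
$$c(\mathbf r)=\min_{J\subseteq N,\ |J|\ge2}\ \frac1{|J|-1}\sum_{i\in J}\frac1{r_i}.$$

**Theorem 2.** *Fix $n\ge2$ and integers $r_1,\dots,r_n\ge2$.*

*(i) In every problem with $d$ states and receivers of orders $\mathbf r$, and for every $k$,*
$$V_k\ \ge\ c(\mathbf r)\Big(1-\frac{nd\bar r}{k}\Big)V .$$

*(ii) Let $d$ be any common multiple of $r_1,\dots,r_n$, and let $\varepsilon>0$. There is a problem with $d$ states and receivers of orders $\mathbf r$ in which $v$ is the indicator of a closed set of outcomes, $V=1$, and*
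$$V_{\rm disc}\le(1+\varepsilon)\,c(\mathbf r),\qquad V_k\le(1+\varepsilon)\,c(\mathbf r)\Big(1-\frac1{nk}\Big)\quad\text{for all }k .$$
*These two upper bounds remain valid if the prior is replaced by any other.*

Taking $r_i=d$ for all $i$ places no restriction on the receivers, and gives the following.

**Corollary 3.** *Over all problems with $n$ receivers, $d$ states and $V>0$,*
$$\frac{n}{(n-1)d}\Big(1-\frac{nd^2}{k}\Big)\ \le\ \inf\frac{V_k}{V}\ \le\ \frac{n}{(n-1)d}\Big(1-\frac1{nk}\Big).$$

For two receivers, $c(\mathbf r)=1/r_1+1/r_2$. For $n$ receivers who act on posterior means, the limiting guarantee is $\frac{n}{2(n-1)}$, which exceeds one half for every finite state space.

We have $c(\mathbf r)=1$ only for two receivers of order 2. The bounds in part (ii) hold at every prior, so they also apply to public mixtures of the structures in question. Hence Theorem 1 has no analog for any other $n$ and $\mathbf r$, even if arbitrary discrete structures replace e-mail games. For the same reason, its error $1/k$ cannot be improved beyond $1/(2k+2)$.

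**Where the constant comes from.** Suppose that all orders equal $r$. We sample $t$ outcomes from a given information structure, so that each new outcome shares one receiver's signal with an earlier one. This uses $(n-1)t+1$ signals in total.

With suitable weights, each outcome reproduces in expectation one full copy of the original outcome distribution. Each signal must be backed by enough probability in every state to induce the right belief, and in expectation this takes $r$ copies of the prior. Spreading the signals evenly over the receivers therefore yields a share of about
$$\frac{t}{r\,\big((n-1)t+1\big)/n}\ \longrightarrow\ \frac{n}{(n-1)r}.$$
A single sample may use the prior very unevenly, but $nd$ samples suffice to balance it.

## 4 Applications

**Finitely many actions.** Suppose that each receiver maximizes expected utility over at most $m$ actions, breaking ties in a fixed order. Signals that lead to the same action can then be pooled, so $V_m=V$. Above the threshold, this revelation principle is tight up to a constant factor.

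**Theorem 3.** *Fix $\mathbf r$, a common multiple $d$ of $r_1,\dots,r_n$, and $\varepsilon>0$. There is a $\delta>0$ with the following property. For every $m\ge2d$ there is a problem with $d$ states, receivers of orders $\mathbf r$ with at most $m$ actions each, and a $\{0,1\}$-valued utility $v$, such that $V=1$ and*
$$V_k\le c(\mathbf r)+\varepsilon\qquad\text{for all }k\le\delta m .$$

For example, with three receivers and a binary state, 74% of the value can always be obtained with a fixed number of signals. Obtaining 76% can require a number proportional to $m$.

**State-independent senders.** The utilities in Theorems 2(ii) and 3 depend on the state. In the model of Arieli et al. (2021), the state is binary and the sender cares only about the receivers' actions. This restriction changes the threshold very little.

**Theorem 4.** *Let the state be binary, let $n\ge3$, and let each receiver's action be her posterior. For every $\varepsilon>0$ there are a prior and a bounded, upper semicontinuous, state-independent utility $v:[0,1]^n\to[0,\infty)$ such that $V>0$ and*
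$$V_{\rm disc}\ \le\ (1+\varepsilon)\,\frac{n^2(n-1)}{2n(n-1)^2-1}\,V .$$

The guarantee of Theorem 2 is the same fraction without the final $-1$ in the denominator. So the worst-case share of discrete signals lies in $[3/4,\,18/23]$ for three receivers and in $[2/3,\,48/71]$ for four. For two receivers it is 1. With a binary state, the common restriction to discrete signals thus leaves the value unchanged for two receivers, but can lower it for three.

## A Proof of Theorem 1

The two lemmas of this section hold for any $n$ and any orders $\mathbf r$.

A *list* for receiver $i$ is a tuple $\sigma=(\omega^j,q^j)_j$ of states and positive probabilities that sum to one. It is indexed by the residues $j$ modulo $r_i$, which we call *slots*. A list represents the belief $x(\sigma)=\sum_jq^j\delta_{\omega^j}$. States may repeat, so every belief supported on at most $r_i$ states is represented by a list.

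Let $Z$ be the set of tuples $z=(\omega,(\sigma_i,\xi_i)_{i\in N})$ in which $\sigma_i$ is a list for $i$ and $\xi_i$ is a slot of $\sigma_i$ that holds the state $\omega$. The outcome of $z$ is
$$o(z)=\big(\omega,\alpha_1(x(\sigma_1)),\dots,\alpha_n(x(\sigma_n))\big).$$

**Lemma 1.** *Let $P$ be the outcome distribution of an information structure. There is a $\mu\in\Delta(Z)$ under which $o(z)$ has law $P$ and $\mu(\xi_i=j\mid\sigma_i)=q^j(\sigma_i)$ for all $i$ and $j$.*

*Proof.* By Definition 1 and Carathéodory's theorem, every belief $x$ of receiver $i$ can be written as a convex combination
$$x=\sum_{l=1}^d\lambda_l\,x(\sigma^l),\qquad\text{with }\alpha_i(x(\sigma^l))=\alpha_i(x)\text{ for all }l.$$
These conditions are Borel. By the Jankov–von Neumann selection theorem (Kechris, 1995, §18), the decomposition can be chosen as a Borel function of $x$, outside a null set for the law of $x_i$.

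Given $(\omega,x_1,\dots,x_n)$, decompose each $x_i$ in this way. Independently for each $i$, draw a pair $(l,j)$ with probability
$$\lambda_l\,q^j(\sigma^l)\,\mathbf 1\{\omega^j(\sigma^l)=\omega\}\big/x_i(\omega),$$
and set $\sigma_i=\sigma^l$ and $\xi_i=j$. The outcome is unchanged. The law of $\omega$ given $x_i$ is $x_i$, so given $x_i$ the pair $(l,j)$ has probability $\lambda_lq^j(\sigma^l)$. Hence $\xi_i$ has law $q(\sigma_i)$ given $(x_i,l)$, and therefore also given $\sigma_i$. ∎

Fix such a $\mu$. The law of $\omega$ given $\sigma_i$ is $x(\sigma_i)$, so $\int x(\sigma_i)\,d\mu=p$.

A *forest* is a finite set of *nodes* together with, for each receiver, a partition of the nodes into *cells*, built as follows. Start with isolated nodes, all of whose cells are singletons. Then attach new nodes one at a time. A new node joins an existing cell of one receiver $i$, which must have fewer than $r_i$ nodes, and forms a singleton cell for every other receiver.

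A *labeling* gives each node $e$ a point $z_e\in Z$ and a weight $w_e>0$, subject to the following condition. In each cell $C$ of receiver $i$, the nodes have a common list $\sigma_C$ for $i$, their slots $\xi_i(z_e)$ are distinct, and for some number $m_C$,
$$w_e=m_C\,q^{\xi_i(z_e)}(\sigma_C)\qquad\text{for all }e\in C. \tag{1}$$

**Lemma 2.** *Every forest has a random labeling such that*
$$\mathbb E\big(w_ef(z_e)\big)=\int f\,d\mu \tag{2}$$
*for every node $e$ and every Borel $f\ge0$. Moreover, every cell $C$ of receiver $i$ satisfies*
$$\mathbb E\big(m_C\,x(\sigma_C)\big)=r_i\,p. \tag{3}$$

*Proof.* Give each initial node weight 1 and a point drawn from $\mu$.

Suppose that a node $e'$ joins a cell of receiver $i$ that currently has $b<r_i$ nodes. Let $e$ be the first node of this cell, with list $\sigma$ and slot $\xi$. Draw $z_{e'}$ from $\mu$ conditioned on $(\sigma_i,\xi_i)=(\sigma,\xi+b)$, and set
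$$w_{e'}=w_e\,q^{\xi+b}(\sigma)/q^{\xi}(\sigma).$$
Since all $q^j$ are positive, these conditional laws are defined for almost every $\sigma$ and all slots. By (2) for $e$ and the positivity of $w_e$, the exceptional set is almost surely avoided. The slots in the cell are now $\xi,\dots,\xi+b$, which are distinct, and (1) holds.

Write $\hat f(\sigma,j)$ for the $\mu$-expectation of $f$ given $(\sigma_i,\xi_i)=(\sigma,j)$. Using (2) for $e$ and then Lemma 1,
$$\mathbb E\big(w_{e'}f(z_{e'})\big)=\int\sum_jq^j\,\frac{q^{j+b}}{q^j}\,\hat f(\sigma_i,j+b)\,d\mu=\int\sum_jq^j\hat f(\sigma_i,j)\,d\mu=\int f\,d\mu ,$$
where $q^j=q^j(\sigma_i)$. This proves (2) by induction.

For (3), apply (2) to any node of $C$, coordinate by coordinate, with $f=x(\sigma_i)/q^{\xi_i}$. This gives
$$\mathbb E\big(m_Cx(\sigma_C)\big)=\int\sum_jq^j\,\frac{x(\sigma_i)}{q^j}\,d\mu=r_i\,p. \qquad ∎$$

*Proof of Theorem 1.* Consider the forest with nodes $1,\dots,2k$ in which receiver 1 has the cells $\{1,2\},\{3,4\},\dots,\{2k-1,2k\}$ and receiver 2 has the cells $\{1\},\{2,3\},\dots,\{2k\}$. Label it by Lemma 2 and let $W=\sum_ew_e$. By (2), $\mathbb E(W)=2k$.

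Each labeling defines an e-mail game, with states $\omega(z_e)$ and probabilities $w_e/W$. Draw a labeling from its law reweighted by the density $W/2k$, announce the resulting game, and play it. For a Borel set $B\subseteq Z$, the probability that node $e$ is selected and $z_e\in B$ is
$$\frac1{2k}\,\mathbb E\big(w_e\mathbf 1\{z_e\in B\}\big)=\frac{\mu(B)}{2k}.$$
Summing over $e$ shows that the prior is $p$.

A cell $C$ with two nodes fills both slots of its list, so by (1) it induces the posterior $x(\sigma_C)$. The nodes $2,\dots,2k-1$ lie in two-node cells of both receivers, so the outcome at such a node $e$ is $o(z_e)$. These nodes contribute $\frac{2k-2}{2k}P$ to $Q$. ∎

**Remark on a continuum of states.** Let $\Omega=[0,1]$, and let actions be Borel functions of the posterior mean. Only Lemma 1 needs a new proof. Let $x$ be a receiver's posterior and $y$ its mean.

If $\omega=y$, use the list that holds $y$ twice with equal probabilities, and a uniform slot. Otherwise, draw $\omega'$ on the other side of $y$, with law proportional to $|\omega'-y|\,x(d\omega')$. List $\omega$ and $\omega'$ in increasing order, with the probabilities that give mean $y$, and let the slot be that of $\omega$. The two sides have the same normalizing constant. So, given a list with states $\omega^0<\omega^1$, the slots have odds $(\omega^1-y):(y-\omega^0)$, as required.

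## B Proof of Theorem 2(i)

**Lemma 3.** *Let $t\ge1$ and $L_1,\dots,L_n$ be integers with $t/r_i\le L_i\le t$ and $\sum_i(t-L_i)\le t-1$. Then there is a forest with $t$ nodes in which receiver $i$ has $L_i$ cells.*

*Proof.* We use induction on $t$. If all $L_i$ equal $t$, take isolated nodes. Otherwise $t\ge2$. Let $j$ maximize $t-L_j$, so that $L_j\le t-1$ and $t-L_i\le(t-1)/2$ for $i\ne j$.

Put $t'=t-1$, $L'_j=L_j$, and $L_i'=L_i-1$ for $i\neq j$. For $i\ne j$ we have $t'\ge L_i'\ge t'/2\ge t'/r_i$. Also $t'\ge L_j'>t'/r_j$, and $\sum_i(t'-L'_i)\le t'-1$. So there is a forest with these parameters. Since $r_jL'_j>t'$, some cell of receiver $j$ has fewer than $r_j$ nodes. Attach a new node to it. ∎

*Proof of Theorem 2(i).* Write $c=c(\mathbf r)$, and note that $c\le 1/r_1+1/r_2\le1$. Let $t=\lfloor(k-1)/(nd)\rfloor$. If $t=0$ the claim is trivial, so assume $t\ge1$. Fix an information structure with expected utility $V'$, and take $\mu$ from Lemma 1.

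*Step 1: the forest.* Let
$$\theta_i=\max\Big\{0,\,1-\frac1{cr_i}\Big\},\qquad L_i=\min\Big\{t,\ \Big\lfloor\frac t{cr_i}\Big\rfloor+1\Big\}.$$
We have $\sum_i\theta_i\le1$. This is clear if at most one $\theta_i$ is positive, and otherwise it follows from the definition of $c$ with $J=\{i:\theta_i>0\}$.

If $\theta_i=0$ then $L_i=t$, and if $\theta_i>0$ then $t-L_i<t\theta_i$. Hence $\sum_i(t-L_i)\le t-1$. Also $L_i\ge t/r_i$, because $c\le1$. Lemma 3 provides a forest with these parameters. Note that
$$r_iL_i\le T:=t/c+\bar r\qquad\text{for all }i.$$

*Step 2: selecting $nd$ labelings.* To each labeling associate a payoff and $n$ vectors in $\mathbb R_+^\Omega$:
$$U=\sum_ew_e\,v(o(z_e)),\qquad D_i=\sum_{C\text{ cell of }i}m_C\,x(\sigma_C).$$
By Lemma 2, $\mathbb E(U)=tV'$ and $\mathbb E(D_i)=r_iL_i\,p\le Tp$.

The mean of $(U,D_1,\dots,D_n)$ is a convex combination of finitely many of its values. Dividing by $T$, we obtain finitely many labelings, indexed by $l$, and coefficients $\beta_l\ge0$ with
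$$\sum_l\beta_lU^l\ge\frac tT\,V',\qquad\sum_l\beta_lD_i^l\le p\quad\text{for all }i. \tag{4}$$
The $nd$ inequalities on the right define a bounded polyhedron of nonnegative vectors $\beta$. Choose a vertex that maximizes $\sum_l\beta_lU^l$. It satisfies (4) and has at most $nd$ positive coordinates. Keep one disjoint labeled copy of the forest for each positive coordinate.

*Step 3: completing the structure.* Let $S_i$ consist of the cells of receiver $i$ in these copies, and one extra signal $*$. Then $|S_i|\le ndt+1\le k$. For a cell $C$ in copy $l$, set
$$\pi_i(\omega,C)=\beta_l\,m_C\,x(\sigma_C)(\omega),\qquad\pi_i(\omega,*)=p(\omega)-\sum_C\pi_i(\omega,C).$$
By (4), $\pi_i$ is a distribution on $\Omega\times S_i$ with marginal $p$. Under it, the signal $C$ induces the posterior $x(\sigma_C)$.

Define a measure $\nu$ on $\Omega\times\prod_iS_i$ as follows. For each node $e$ of copy $l$, put mass $\beta_lw_e$ on the state $\omega(z_e)$ together with the $n$ cells that contain $e$. The nodes of a cell occupy distinct slots, so by (1) the marginal $\nu_i$ of $\nu$ on $\Omega\times S_i$ is at most $\pi_i$.

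Let $\rho_i=\pi_i-\nu_i$. Its total mass in state $\omega$ is $\rho(\omega)=p(\omega)-\nu(\omega)$, which does not depend on $i$. Define
$$\mathbb P(\omega,s)=\nu(\omega,s)+\rho(\omega)^{1-n}\prod_i\rho_i(\omega,s_i),$$
omitting the last term when $\rho(\omega)=0$.

The marginal of $\mathbb P$ on $\Omega\times S_i$ is $\pi_i$. So $\mathbb P$ is an information structure with prior $p$, and the mass placed for node $e$ yields the outcome $o(z_e)$. Since $v\ge0$, its expected utility is at least $\sum_l\beta_lU^l\ge(t/T)V'$. Finally,
$$\frac tT=\frac{ct}{t+c\bar r}\ \ge\ c\Big(1-\frac{\bar r}{t+1}\Big)\ \ge\ c\Big(1-\frac{nd\bar r}k\Big).$$
Taking the supremum over the original structure completes the proof. ∎

## C Proofs of Theorems 2(ii) and 3

A *pattern* is a finite bipartite graph between nodes and cells. Each cell is owned by a receiver, and each node is adjacent to at most one cell of each receiver. We say that a cell contains the nodes adjacent to it, and write $\deg e$ for the number of cells that contain $e$.

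A *lift* of the pattern over a set $G$ is given by a bijection $\tau_{uK}$ of $G$ for each node $u$ and each cell $K$ containing it. The lift has nodes $(u,\gamma)$ and cells $(K,\gamma)$, where $\gamma\in G$. The node $(u,\gamma)$ lies in the cell $(K,\tau_{uK}(\gamma))$, which has the same owner as $K$.

For a finite set $F$ of nodes of the lift, let $\Gamma_J(F)$ be the set of cells that meet $F$ and are owned by members of $J$. Define the *overlap*
$$\operatorname{ov}(F)=\sum_{C\in\Gamma_N(F)}\big(|C\cap F|-1\big)=\sum_{e\in F}\deg e-|\Gamma_N(F)|.$$

**Lemma 4.** *Fix a pattern.*

*(a) It has a lift without cycles over a compact, metrizable, totally disconnected group, in which every $\tau_{uK}$ is a left translation. In this lift, $\operatorname{ov}(F)\le|F|-1$ for every finite nonempty $F$.*

*(b) For every $\eta>0$ there is a $\delta_0>0$ such that, for every $M$, some lift with $|G|=M$ satisfies $\operatorname{ov}(F)\le(1+\eta)|F|$ whenever $|F|\le\delta_0M$.*

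*Proof.* (a) Let $G$ be the group $\mathrm{SL}_2$ over the 2-adic integers. It contains $\mathrm{SL}_2(\mathbb Z)$, and hence free groups of every finite rank. Let the maps $\tau_{uK}$ be translations by distinct free generators.

A cycle in the lift would project to a closed non-backtracking walk in the pattern. This walk would spell a nonempty reduced word in the generators that fixes an element of $G$, which is impossible. So the graph on $F\cup\Gamma_N(F)$ has at most $|F|+|\Gamma_N(F)|-1$ edges, which is the claimed bound.

(b) Choose the bijections uniformly and independently. Fix $F$ with $s\le M/2$ nodes, and reveal the cells of its nodes one at a time, in at most $ns$ steps. The overlap is the number of steps that return a cell seen before.

Each step is uniform over at least $M-s$ cells of one receiver, and at most $s$ of her cells have been seen. So it is a repeat with conditional probability at most $2s/M$. Hence $\operatorname{ov}(F)>(1+\eta)s$ with probability at most $2^{ns}(2s/M)^{(1+\eta)s}$.

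If the pattern has $b$ nodes, there are at most $(3bM/s)^s$ sets $F$ of size $s$. For $\delta_0\le1/2$, the probability that the claim fails is therefore at most
$$\sum_{s\ge1}\big(3b\,2^{n+1}(2\delta_0)^\eta\big)^s .$$
This is less than 1 when $\delta_0$ is small. ∎

We need two more facts. First, every summable function $g\ge0$ on the nodes satisfies
$$\sum_eg(e)=\int_0^\infty|F_s|\,ds,\qquad\sum_{C\text{ owned in }J}\ \max_{e\in C}g(e)=\int_0^\infty|\Gamma_J(F_s)|\,ds, \tag{5}$$
where $F_s=\{e:g(e)>s\}$ is finite for $s>0$.

Second, $[0,1]$ contains a Cantor set that is linearly independent over $\mathbb Q$, and the node space of either lift embeds continuously in it (Kechris, 1995, §§7 and 19). Fix such an embedding $\varphi$. For distinct nodes $e$ and $e'$, the number $\varphi(e)-\varphi(e')$ then determines the ordered pair $(e,e')$.

*Proof of Theorem 2(ii).* Let $\Omega=\{0,\dots,d-1\}$. The nodes of the pattern are the states. The cells of receiver $i$ are the $d/r_i$ consecutive blocks of $r_i$ states. Take the lift of Lemma 4(a). Each of its nodes has a state, and each cell of $i$ contains one node for each residue modulo $r_i$.

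Let $\eta=\varepsilon$ and $w(e)=(1+\eta)^{\varphi(e)}$. The *reference structure* draws a node with density proportional to $w$, relative to counting measure times Haar measure, and tells each receiver her cell. Let $p$ be the resulting law of the state. The maps $\tau_{uK}$ preserve Haar measure, so given a cell, its nodes have probabilities proportional to $w$.

Write $y_i$ for receiver $i$'s belief about $\omega$ modulo $r_i$, and $y_C$ for its value at the cell $C$. Every coordinate of $y_C$ is at most $(1+\eta)/r_i$. By the choice of $\varphi$, distinct cells of $i$ have distinct $y_C$.

Let receiver $i$'s action be $y_i$. This is her best reply under a quadratic scoring rule, and she has order $r_i$. The *outcome of a node* consists of its state and the actions $y_C$ of its cells. Distinct nodes have distinct outcomes, and these outcomes form a compact set. Let $v$ be the indicator of this set. The reference structure shows that $V=1$.

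Now take any discrete structure, with any prior. Let $g(e)$ be the probability of the outcome of $e$, so that the sender gets $\sum_eg(e)$. If $C$ is a cell of $i$ and $e\in C$ has residue $j$, then
$$g(e)\le\mathbb P(a_i=y_C,\ \omega\equiv j)=y_C(j)\,\mathbb P(a_i=y_C)\le\frac{1+\eta}{r_i}\,\mathbb P(a_i=y_C).$$
Summing over the cells of $i$ gives
$$\sum_{C\text{ owned by }i}\ \max_{e\in C}g(e)\le\frac{1+\eta}{r_i}. \tag{6}$$

Let $J$ attain the minimum in the definition of $c(\mathbf r)$. For finite nonempty $F$,
$$|\Gamma_J(F)|\ \ge\ |J||F|-\operatorname{ov}(F)\ \ge\ (|J|-1)|F|+1. \tag{7}$$
Together, (5), (6) and (7) give $\sum_eg(e)\le(1+\eta)\,c(\mathbf r)$.

If each receiver has at most $k$ signals, then $|\Gamma_J(F_s)|\le nk$. So (7) gives
$$(|J|-1)|F_s|\le\Big(1-\frac1{nk}\Big)|\Gamma_J(F_s)|,$$
and the bound improves by this factor. ∎

*Proof of Theorem 3.* Fix a small $\eta\in(0,1)$. Use the same pattern, weights and reference structure, with the lift of Lemma 4(b) for $M=\lfloor m/d\rfloor$ and the uniform measure on $G$. Receiver $i$ has two kinds of actions.

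- For each of her cells $C$ she can *report* $y_C$. This pays $-\|y_C-\delta_j\|^2\in[-2,0]$ when $\omega\equiv j$.
- For each residue $j$ she can *bet* on $j$. This pays $B\big(\mathbf 1\{\omega\equiv j\}-(1+2\eta)/r_i\big)$, where $B=3\bar r/\eta$.

She has at most $m/r_i+r_i\le m$ actions. Ties are broken in a fixed order. Her choice depends only on $y_i$, so she has order $r_i$.

At $y_i=y_C$, every bet has expected payoff at most $-3$, so reporting $y_C$ is her unique best reply. With $v$ defined as before, $V=1$. Moreover, she makes a report only if every coordinate of $y_i$ is at most $(1+2\eta)/r_i$, since otherwise some bet has positive expected payoff. Hence (6) holds with $1+2\eta$ in place of $1+\eta$.

Let $\delta=\delta_0/(2dr_1)$ and $k\le\delta m$. Receiver 1 makes at most $k$ different reports, so $g$ is supported on at most $r_1k\le\delta_0M$ nodes. By Lemma 4(b) and the first inequality in (7), $|\Gamma_J(F_s)|\ge(|J|-1-\eta)|F_s|$. Thus (5) gives
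$$V_k\le\frac{1+2\eta}{|J|-1-\eta}\sum_{i\in J}\frac1{r_i}.$$
This is at most $c(\mathbf r)+\varepsilon$ when $\eta$ is small. ∎

## D Proof of Theorem 4

Let $\Omega=\{\ell,h\}$. A state-independent sender is rewarded for a profile of beliefs even when it occurs in an unintended state. We choose the pattern and the weights so that this is worth almost nothing.

*The pattern.* There is a *low* node for each ordered pair $(i,j)$ of distinct receivers. Each low node has $n$ cells of its own, one for each receiver. At the low node $(i,j)$, call the cell of receiver $i$ *light* and the other cells *heavy*.

For each $j$, add a *light node* that lies in the light cells of the $n-1$ low nodes $(i,j)$. Receiver $j$ has no cell at this node. Each receiver owns $(n-1)^2$ heavy cells. Number them, and for each number add a *heavy node* that lies in the $n$ cells with that number.

Low nodes have state $\ell$, and light and heavy nodes have state $h$. There are $n^2(n-1)$ cells, each containing one node of each state. There are $n^2+(n-1)^2$ nodes. Summing over the nodes of the pattern,
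$$\sum_u(\deg u-1)=2n^2(n-1)-n^2-(n-1)^2=2n(n-1)^2-1. \tag{8}$$

*The problem.* Take the lift of Lemma 4(a). Fix $\eta\in(0,1)$ and let $R=(1+\eta)/\eta$. Let $w(e)$ be $(1+\eta)^{\varphi(e)}$ multiplied by $1$ for low nodes, by $R$ for heavy nodes, and by $1/R$ for light nodes. In each cell, the smaller weight is at most $\eta$ times the larger. Let $W$ be the integral of $w$.

The reference structure draws a node with density $w/W$ and tells each receiver her cell. A receiver who has no cell is told that the state is $h$. The resulting prior satisfies
$$p(\ell)\le(1+\eta)\,n(n-1)/W.$$

The belief $x_C\in(0,1)$ at a cell $C$ has odds equal to the ratio of the weights of its two nodes. These odds exceed 1 exactly when $C$ is heavy. Given this, they determine $C$, by the choice of $\varphi$.

Let $x(e)\in[0,1]^n$ be the profile of beliefs at the node $e$. It determines the cells that contain $e$, and there are at least two of them because $n\ge3$. The lift has no cycles, so $x(e)$ determines $e$. Define
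$$v(x(e))=\frac{\deg e-1}{w(e)},$$
and let $v=0$ elsewhere. This function is continuous and positive on a compact set and vanishes outside it, so it is bounded and upper semicontinuous. By (8), the reference structure gives
$$V\ge\frac{2n(n-1)^2-1}{W}. \tag{9}$$

*Discrete structures.* Fix a discrete structure with prior $p$. By Bayes' rule, for each cell $C$ of receiver $i$ there is a number $m_C\ge0$ such that
$$\mathbb P(x_i=x_C,\ \omega=\text{state of }e)=m_C\,w(e)\qquad\text{for both nodes }e\in C .$$
Low nodes have weight at least 1, so
$$\sum_Cm_C\le n\,p(\ell)\le(1+\eta)\frac{n^2(n-1)}W. \tag{10}$$

Let $w(e)g(e)$ be the probability that the profile is $x(e)$ and the state is that of $e$. Let $w(e)g'(e)$ be the probability of the same profile in the other state. The sender gets
$$\sum_e(\deg e-1)\big(g(e)+g'(e)\big).$$

We have $g(e)\le m_C$ whenever $e\in C$. Lemma 4(a) gives $|\Gamma_N(F)|\ge\sum_{e\in F}(\deg e-1)$. Integrating over the level sets of $g$, as in (5),
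$$\sum_e(\deg e-1)\,g(e)\le\sum_Cm_C .$$

For a light node, $g'(e)=0$, since one receiver is certain that the state is $h$. Every other node $e$ has the larger weight in some cell $C=\{e,e'\}$: a low node in its light cell, and a heavy node in any of its cells. For this cell,
$$g'(e)\le m_C\,w(e')/w(e)\le\eta\,m_C .$$
No cell is used for two different nodes, so $\sum_eg'(e)\le\eta\sum_Cm_C$.

The sender therefore gets at most $(1+n\eta)\sum_Cm_C$. By (9) and (10),
$$V_{\rm disc}\le(1+n\eta)(1+\eta)\,\frac{n^2(n-1)}{2n(n-1)^2-1}\,V .$$
Taking $\eta$ small completes the proof. ∎
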